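# Categorical Distributional Reinforcement Learning with Kullback–Leibler Divergence: Optimal Rates for the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kastner et al. (2025) proved that preconditioned categorical temporal-difference learning with a KL loss (PKL-CTD) converges almost surely under synchronous updates. We determine how fast its last iterate converges, under synchronous updates and along a single trajectory, without assuming that the fixed point has full support. Step sizes $k^{-\beta}$ give error $n^{-\min(\beta/2,\,1-\beta)}$ after $n$ updates, up to logarithms. No vanishing step-size sequence chosen independently of $n$ beats the exponent $1/3$. When $n$ is known, a geometric schedule depending only on $n$ attains the minimax rate $\sqrt{(1-\gamma)^{-3}/n}$, up to logarithms, after a polynomial burn-in. No averaging, target network or projection of the logits is used.

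## 1. Introduction

Categorical distributional reinforcement learning describes the random return by probabilities on a fixed grid. Deep agents compute these probabilities with a softmax and train the logits with a KL loss (Bellemare et al., 2017). The sharp finite-sample theory concerns a different algorithm, Cramér-CTD, whose update is linear in the probabilities (Peng et al., 2024; Kaya & Hashemi, 2026).

For the KL loss, Kastner et al. (2025) introduced the preconditioned algorithm PKL-CTD. Their main result (Theorem 5.5) is almost-sure convergence under synchronous updates and Robbins–Monro step sizes. They also study asymptotic variances, outline the asynchronous case, and leave finite-sample analysis open. The obstacle is that the softmax degenerates near the boundary of the simplex. Fixed points often lie on or near that boundary, for instance when the grid extends well beyond the range of the returns.

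We prove rates that are uniform over the location of the fixed point. In Section 3, two examples show that a fixed sequence of vanishing step sizes cannot guarantee error $o(n^{-1/3})$. Section 4 studies the linearised update. In Section 5 we bound the error at every atom, and deduce that the exponent $1/3$ is attained. Section 6 contains our main theorem: with a known number of updates, the last iterate is minimax optimal up to logarithms, including in its dependence on the discount factor.

## 2. Background

We fix a policy on a Markov decision process with finite state space $\mathcal X$. Let $P$ be the induced transition matrix, $\gamma\in[0,1)$ the discount factor, $H=1/(1-\gamma)$, and $V^\pi$ the value function.

### 2.1. Categorical distributional reinforcement learning

Let $z_1<\dots<z_m$ be equally spaced, with $m\ge2$. The two-hot vector $h(z)$ is the law obtained by clipping $z$ to $[z_1,z_m]$ and rounding it without bias to the neighbouring atoms. Let $\Pi_r$ be the matrix with $j$th column $h(r+\gamma z_j)$. The categorical Bellman operator is
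$$(Tp)(x)=\mathbb E[\Pi_R\,p(X')],$$
where $(x,R,X')$ is a random transition.

Let $C_{ij}=\mathbf 1\{i\ge j\}$. The Cramér distance on the grid is given by $\ell_2^2(p,q)=(z_2-z_1)\|C(p-q)\|_2^2$. Rowland et al. (2018) show that the categorical projection is non-expansive in $\ell_2$. Scaling returns by $\gamma$ multiplies $\ell_2^2$ by $\gamma$, so
$$\|C\Pi_r y\|_2^2\le\gamma\|Cy\|_2^2\qquad\text{whenever }\textstyle\sum_i y_i=0. \tag{1}$$
Hence $T$ has a unique fixed point $\tilde p$ among collections of probability vectors. If rewards lie in $[(1-\gamma)z_1,(1-\gamma)z_m]$, no clipping occurs and $z^\top\tilde p(x)=V^\pi(x)$.

### 2.2. The PKL-CTD update

With $p_k(x)=\mathrm{softmax}(\phi_k(x))$, the update is
$$\phi_{k+1}(x)=\phi_k(x)+\alpha_k\,\omega_k(x)\,C^\top C\big(\Pi_{R_k^x}\,p_k(X_k^x)-p_k(x)\big). \tag{2}$$
Step sizes are positive and deterministic, and $t_k=\sum_{j<k}\alpha_j$. Our upper bounds cover both of the following sampling models.

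**Synchronous updates.** Each state receives a fresh transition $(x,R_k^x,X_k^x)$, and $\omega_k\equiv1$. Nothing is assumed about $P$. We set $\omega\equiv\nu\equiv1$ and $t_{\rm mix}=1$.

**A single trajectory.** Here $P$ is irreducible and aperiodic, with stationary law $d^\pi$ and $1/4$-mixing time $t_{\rm mix}\ge1$. The initial state is arbitrary. We take $(R_k^x,X_k^x)=(R_k,X_{k+1})$ and $\omega_k(x)=\omega(x)\mathbf 1\{X_k=x\}$. The fixed weights $\omega(x)>0$ satisfy $\nu(x):=\omega(x)d^\pi(x)\le1$.

Put $\kappa=1/\min_x\nu(x)$ and $\chi=\kappa^2\max_x\omega(x)$. Synchronous updates have $\chi=1$. Along a trajectory, write $d_{\min}=\min_xd^\pi(x)$. The choice $\omega\equiv1$ gives $\chi=d_{\min}^{-2}$. We call weights *balanced* if $\nu\ge1/4$. They give $\chi\le16/d_{\min}$, and require knowing $d^\pi$ only to within a factor of two.

**Notation.** For a horizon $n\ge3$, let
$$N=2|\mathcal X|\,m\,H\,\chi\,t_{\rm mix}\,(1+\|\phi_0\|),\qquad \Lambda=N\log n,$$
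where $\|\cdot\|$ is the largest absolute entry. Note that $N$ does not involve $\tilde p$.

The letter $c$ denotes absolute constants. We write $a\lesssim b$ for $a\le\Lambda^c b$, and $O_\Lambda(b)$ for a term whose norm is $\lesssim b$. A quantity is *small enough* if it is at most $\Lambda^{-c}$ for a sufficiently large absolute $c$. The exponents hidden in $\lesssim$ never depend on that last choice. Inequalities between vectors are entrywise.

## 3. Motivation: two competing sources of error

Take one state, $\gamma=0$ and atoms $\{0,1\}$, and let $V_n=z^\top p_n$. In environment I the reward is $0$. In environment II it is Bernoulli$(1/2)$.

**Proposition 3.1.** *Let $\alpha_k\to0$.*

1. *In environment I, $\liminf_n(1+t_n)|V_n-V^\pi|>0$.*
2. *In environment II, if $(\alpha_k)$ is non-increasing, then $\liminf_n\alpha_n^{-1}\mathbb E(V_n-V^\pi)^2>0$.*
3. *Whether or not $(\alpha_k)$ is monotone, the root-mean-square error is not $o(n^{-1/3})$ in both environments.*

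Removing probability from an empty atom takes large steps, while averaging out noise takes small ones. Part 1 also shows that, for $\alpha_k\propto k^{-\beta}$ with $\beta>2/3$, a central limit theorem at scale $k^{-\beta/2}$ can fail without full support.

## 4. A linear-algebraic perspective on PKL-CTD

Let $K=C^\top C$, and let $\mathcal Z$ be the space of $y\in\mathbb R^{\mathcal X\times m}$ whose entries sum to zero at each state. We have $(Ky)_i-(Ky)_{i+1}=(Cy)_i$. So every collection of logits $\phi$ equals $Kw$, up to a constant at each state, for a unique $w\in\mathcal Z$, and $\|w\|\le4\|\phi\|$. Write
$$p(w)=\mathrm{softmax}(Kw),\qquad e(w)=p(w)-\tilde p .$$

Let $D$ multiply state $x$ by $\nu(x)$, and define
$$A=D(I-T),\qquad (By)(x)=\big(\mathrm{diag}\,\tilde p(x)-\tilde p(x)\tilde p(x)^\top\big)Ky(x),\qquad M=AB .$$
The mean update direction for $w$ is $-Ae(w)$. The matrix $B$ is the softmax Jacobian at $\tilde p$, and it may be singular.

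For a probability vector $\mu_0\ge1/(2|\mathcal X|)$ and $0<\epsilon\le1/(2H)$, define the probability vector $\mu$ and an inner product by
$$\mu=\epsilon\mu_0+(1-\epsilon)\mu P,\qquad \langle y,y'\rangle_\mu=\sum_x\frac{\mu(x)}{\nu(x)}\,y(x)^\top Ky'(x). \tag{3}$$
Then $\mu P\le(1+2\epsilon)\mu$. Our choices always have $1/\epsilon\lesssim1$, so $\|y\|\lesssim\|y\|_\mu\lesssim\|y\|$. On $\mathcal Z$, the operator $B$ is self-adjoint for this inner product, with spectrum in $[0,m^2]$.

**Proposition 4.1.** *For $y\in\mathcal Z$ and $x\in\mathcal X$,*
$$2\langle y,Ay\rangle_\mu\ge\max\Big\{\|Ay\|_\mu^2,\ \frac{\|y\|_\mu^2}{2\kappa H},\ \epsilon\mu_0(x)\|Cy(x)\|_2^2\Big\}, \tag{4}$$
$$\langle y,My\rangle_\mu\ge-\epsilon\langle y,By\rangle_\mu . \tag{5}$$

Inequality (4) comes from contraction in the Cramér distance, as in Kastner et al. (2025). It gives $\|A^{-1}\|\lesssim1$ on $\mathcal Z$. Inequality (5) uses a different fact, that $T$ is a nonnegative matrix fixing $\tilde p$. Together they give decay without a spectral gap.

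**Proposition 4.2.** *Let $\epsilon=1/(64\kappa H\log n)$, $l\le n$ and $0<a_j\le1/(4m^2)$. Let $w_0\in\mathcal Z$ have $\|w_0\|_\mu=1$, and let $w_{j+1}=(I-a_jM)w_j$ for $j<l$. Put $E_j=\langle w_j,Bw_j\rangle_\mu$ and $\tau_j=\sum_{i<j}a_i$. Then $\|w_j\|_\mu^2\le2$, and*
$$a_j\langle Bw_j,ABw_j\rangle_\mu\le E_j-E_{j+1},\qquad E_j\le\Big(\frac1{m^2}+\frac{\tau_j}{8\kappa H}\Big)^{-1},\qquad\sum_{j<l}a_jE_j\le16\kappa H\log n. \tag{6}$$

Consequently, a perturbation at an atom $s=(x,i)$ is forgotten on the time scale $1/\tilde p_s$.

**Proposition 4.3.** *For such steps, let $\Phi=\prod_{j<l}(I-a_jM)$ and $\tau=\tau_l$. For $y\in\mathcal Z$,*
$$\|\Phi y\|+(1+\tau)\|B\Phi y\|\lesssim\sum_s\frac{|y_s|}{1+\tau\tilde p_s}. \tag{7}$$
*In particular, if $|y|\le a\tilde p+b$, the left side is $\lesssim a/(1+\tau)+b$.*

## 5. Convergence rates for PKL-CTD

### 5.1. The noise-free dynamics

Kastner et al. (2025) use a Lyapunov function of the form
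$$G(w)=\sum_x\frac{\mu(x)}{\nu(x)}\,\mathrm{KL}\big(\tilde p(x)\,\|\,p(w)(x)\big).$$
In the inner product (3), it is convex, with gradient $e(w)$ and Hessian at most $m^2$. Its infimum may lie at infinity. We therefore pair it with the distance to a finite, almost optimal point.

**Proposition 5.1.** *There are weights as in (3), with $1/\epsilon\lesssim1$, and a point $u\in\mathcal Z$ such that $\|u\|\lesssim1$, $G(u)\lesssim1/n$, and*
$$-\langle w-u,Ae(w)\rangle_\mu\lesssim1/n\qquad\text{for all }w\in\mathcal Z.$$

**Proposition 5.2.** *Let $v_0\in\mathcal Z$ have $\|v_0\|\lesssim1$. Suppose that, for $k<l\le n$,*
$$v_{k+1}=v_k-\alpha_kA\big(e(v_k)+g_k\big),\qquad g_k\in\mathcal Z,\quad\|g_k\|\le\eta\|e(v_k)\| .$$
*If $\eta$ and $\max_k\alpha_k$ are small enough, then $\|e(v_k)\|\lesssim1/(1+t_k)$ for all $k\le l$.*

### 5.2. The sampled dynamics

We split the logits of (2) into two parts. One carries all the noise and evolves like a run started at $\tilde p$, so Proposition 4.3 controls it. The other follows the noise-free dynamics with a small relative error, so Proposition 5.2 controls it.

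**Theorem 5.3.** *Suppose that $\alpha_0\ge1/n$ is small enough, and that*
$$0\le\alpha_k-\alpha_{k+1}\le\alpha_k\frac{\log n}{n}\qquad(k<n). \tag{8}$$
*With probability at least $1-n^{-2}$, for all $k\le n$,*
$$|p_k-\tilde p|\lesssim\sqrt{\alpha_0}\;\tilde p+\frac1{1+t_k}.$$

Thus the noise perturbs each probability in proportion to its own size. The next result allows any initial step size.

**Theorem 5.4.** *Let $\alpha_k=a(k+1)^{-\beta}$, with $a>0$ and $\beta\in(1/2,1)$. For any $\phi_0$, almost surely, for all large $n$,*
$$|p_n-\tilde p|\le(\log n)^c\big(n^{-\beta/2}\,\tilde p+n^{-(1-\beta)}\big).$$
*The same bound holds in root mean square for all large $n$.*

Proposition 3.1 shows that both exponents are sharp in root mean square. It also shows that $\beta=2/3$ is optimal, up to logarithms, among all fixed sequences tending to zero.

## 6. Analysis of the final estimates

If the number of updates is known, a schedule can clear the empty atoms first and remove the noise afterwards.

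**Theorem 6.1.** *There is an absolute constant $c$ with the following property. Let the rewards lie in $[(1-\gamma)z_1,(1-\gamma)z_m]$, let $n\ge N^c$, and run PKL-CTD with*
$$\alpha_k=n^{-2/5-k/n}.$$
*With probability at least $1-n^{-2}$,*
$$\max_x\ell_2^2\big(p_n(x),\tilde p(x)\big)\le c\,\frac{\chi\,(z_m-z_1)\log^4n}{(1-\gamma)\,n}.$$

**Corollary 6.2.** *If rewards lie in $[0,1]$ and $[z_1,z_m]=[0,H]$, then on the same event*
$$\max_x|z^\top p_n(x)-V^\pi(x)|\le\max_xW_1\big(p_n(x),\tilde p(x)\big)\le c\,\log^2n\,\sqrt{\frac{\chi}{(1-\gamma)^3n}},$$
*where $W_1$ is the 1-Wasserstein distance.*

The minimax error of value estimation is at least of order $\sqrt{H^3/n}$ with synchronous samples (Azar et al., 2013; Pananjady & Wainwright, 2021). Along a trajectory it is at least of order $\sqrt{H^3/(nd_{\min})}$ (Peng, 2026). Appendix E recalls the standard example. So the bounds in value, Wasserstein and Cramér distance are all optimal up to logarithms, both for synchronous updates and for trajectories with balanced weights.

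## 7. Conclusion

The optimal last-iterate exponent of PKL-CTD is $1/3$ for a fixed vanishing step-size sequence and $1/2$ for a known horizon. In the second case the softmax parametrisation costs only logarithmic factors after the burn-in.

The burn-in is polynomial in the number of atoms, and we have not optimised its degree. Our distributional guarantees therefore concern the fixed point $\tilde p$ on a given grid, whereas the value guarantees concern $V^\pi$ itself. It remains open whether the dependence on $m$ can be removed, and whether unweighted trajectory updates attain the optimal dependence on $d_{\min}$.

# APPENDICES

Appendix A gathers auxiliary results. Appendices B–E prove the results of Sections 3–6, in order. Appendix F discusses related work and the origins of the techniques.

## A. Auxiliary results

We write $\mathbb E_k$ for expectation given the history before update $k$, which includes $X_k$.

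**Concentration.** Let $(Y_j)_{j<n}$ be martingale differences in a Euclidean space with $\|Y_j\|_2\le b$, and fix $v>0$. Outside an event of probability at most $n^{-5}$,
$$\sum_j\mathbb E_j\|Y_j\|_2^2\le v\quad\Longrightarrow\quad\max_{k\le n}\Big\|\sum_{j<k}Y_j\Big\|_2\le c\big(\sqrt{v\log n}+b\log n\big). \tag{9}$$
This is the Bernstein form of Pinelis (1994, Theorem 3.4), applied to the martingale stopped before its predictable variation exceeds $v$. No proof below uses (9) more than $5n$ times.

**Sums.** Put $\tau_{jk}=t_k-t_{j+1}$ and $\Phi_{jk}=\prod_{j<i<k}(I-\alpha_iM)$. For steps at most $1$ and $k\le n$, comparison with an integral gives
$$\sum_{j<k}\frac{\alpha_j}{1+t_j}+\sum_{j<k}\frac{\alpha_j}{1+\tau_{jk}}\lesssim1. \tag{10}$$
For $a,E\ge0$, with the convention $1/0=\infty$, we also have
$$0\le E'\le(E-aE^2)_+\quad\Longrightarrow\quad1/E'\ge1/E+a. \tag{11}$$

**Tilting.** For a collection of probability vectors $q$ and $\zeta\in\mathcal Z$, let $q\star\zeta$ be $q\,e^{K\zeta}$, normalised at each state. Thus $p(v+\zeta)=p(v)\star\zeta$. Define elements of $\mathcal Z$ by
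$$g(q,\zeta)=q\star\zeta-\tilde p\star\zeta-(q-\tilde p),\qquad r(\zeta)=\tilde p\star\zeta-\tilde p-B\zeta .$$

**Lemma A.1.** *If $\|K\zeta\|\le1$, then*
$$|q\star\zeta-q|\lesssim\|\zeta\|\,q,\qquad\|g(q,\zeta)\|\lesssim\|\zeta\|\,\|q-\tilde p\|,$$
$$|r(\zeta)|\lesssim\|\zeta\|^2\tilde p,\qquad\|r(\zeta)\|\lesssim\|\zeta\|\,\|B\zeta\| .$$

*Proof.* Tilting multiplies each entry by a factor between $e^{-2\|K\zeta\|}$ and $e^{2\|K\zeta\|}$, which gives the first bound. The normalisers lie in $[1/e,e]$, so the mixed second derivatives of $(q,\zeta)\mapsto q\star\zeta$ are $O_\Lambda(1)$. This gives the second.

Now fix a state, and let $f$ be $K\zeta$ centred under $\tilde p$, so that $(B\zeta)_i=\tilde p_if_i$. The normaliser $\sum_j\tilde p_je^{f_j}$ lies between $1$ and $1+c\sum_j\tilde p_jf_j^2$. Hence $|r_i|\le c\,\tilde p_i\big(f_i^2+\sum_j\tilde p_jf_j^2\big)$, which gives the last two bounds. ∎

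## B. Proofs of results from Section 3

**Proof of Proposition 3.1.** Let $\theta_k$ be the second logit minus the first. Then $V_k=1/(1+e^{-\theta_k})$, and (2) reads $\theta_{k+1}=\theta_k+\alpha_k(R_k-V_k)$.

*Part 1.* The odds $o_k=e^{-\theta_k}$ satisfy $o_{k+1}=o_ke^{\alpha_k/(1+o_k)}\le o_k+2\alpha_k$ once $\alpha_k\le1$. Hence $1/V_n=O(1+t_n)$.

*Part 2.* Let $y=V-1/2$ and $F(\theta)=y^2$. Then $F'=2y(1/4-y^2)$ and $F''\ge1/8-2y^2$, and $F'''$ is bounded. Also $\mathbb E_k(R_k-V_k)=-y_k$ and $\mathbb E_k(R_k-V_k)^2=1/4+y_k^2$. By Taylor's theorem, $b_k=\mathbb Ey_k^2$ satisfies, for large $k$,
$$b_{k+1}\ge(1-\alpha_k)b_k+\alpha_k^2/100. \tag{12}$$
So $b_k\ge\delta\alpha_k$ at some large $k$, for some $\delta\in(0,1/100]$. For non-increasing steps, (12) preserves this inequality.

*Part 3.* Suppose $b_k=o(k^{-2/3})$, and put $S_n=t_{2n}-t_n$. Summing (12) and using Cauchy–Schwarz,
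$$\frac{S_n^2}{100n}\le b_{2n}+\sum_{n\le k<2n}\alpha_kb_k=o(n^{-2/3})(1+S_n).$$
Thus $S_n=o(n^{1/3})$, and summing over dyadic blocks gives $t_n=o(n^{1/3})$. By part 1, $n^{1/3}V_n\to\infty$ in environment I. ∎

## C. Proofs of results from Section 4

### C.1. Proof of Proposition 4.1

Expand the square, then use (1), Jensen's inequality and $\nu\le1$:
$$\begin{aligned}2\langle y,Ay\rangle_\mu&=\sum_x\mu(x)\big(\|Cy(x)\|_2^2-\|C(Ty)(x)\|_2^2+\|C(y-Ty)(x)\|_2^2\big)\\&\ge\sum_x(\mu-\gamma\mu P)(x)\,\|Cy(x)\|_2^2+\|Ay\|_\mu^2.\end{aligned}$$
The vector $\mu-\gamma\mu P=\epsilon\mu_0+(1-\gamma-\epsilon)\mu P$ dominates both $\epsilon\mu_0$ and $\mu/(2H)$. This proves (4).

Let $f(x)$ be $Ky(x)$ centred under $\tilde p(x)$, and let $S(x)=\sum_i\tilde p_i(x)f_i(x)^2$. Then $By=\tilde pf$ entrywise, and $\langle y,By\rangle_\mu\ge\sum_x\mu(x)S(x)$. The entries of $T$ are nonnegative, $T\tilde p=\tilde p$, and $\sum_iT(x,i;x',j)=P(x'|x)$. Using $ab\le(a^2+b^2)/2$,
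$$\sum_{i,x',j}f_i(x)\,T(x,i;x',j)\,\tilde p_j(x')f_j(x')\le\tfrac12S(x)+\tfrac12(PS)(x).$$
Therefore $\langle y,My\rangle_\mu\ge\frac12\sum_x(\mu-\mu P)(x)S(x)\ge-\epsilon\sum_x\mu(x)S(x)$, which proves (5). ∎

### C.2. Proof of Proposition 4.2

Put $y_j=Bw_j$ and $b=8\kappa H$. We have
$$E_{j+1}\le E_j-2a_j\langle y_j,Ay_j\rangle_\mu+a_j^2m^2\|Ay_j\|_\mu^2 .$$
By (4), this gives the first inequality of (6), and also
$$a_j\|Mw_j\|_\mu^2\le2(E_j-E_{j+1}). \tag{13}$$

Suppose inductively that $\|w_j\|_\mu^2\le2$ for $j<k$. For these $j$, Cauchy–Schwarz and (4) give $E_j^2\le2\|y_j\|_\mu^2\le b\langle y_j,Ay_j\rangle_\mu$. So $E_{j+1}\le E_j-a_jE_j^2/b$. Since $E_0\le m^2$, (11) yields the second inequality of (6) for $j\le k$. Hence
$$\sum_{j<k}a_jE_j\le2\int_0^{\tau_k}\frac{dt}{m^{-2}+t/b}=2b\log(1+m^2\tau_k/b)\le2b\log n .$$
Finally, (5) and (13) give
$$\|w_k\|_\mu^2\le1+2\epsilon\sum_{j<k}a_jE_j+\sum_{j<k}a_j^2\|Mw_j\|_\mu^2\le1+\tfrac12+\tfrac12 .$$
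This closes the induction. ∎

### C.3. Proof of Proposition 4.3

Proposition 4.2 gives $\|\Phi\|\lesssim1$ on $\mathcal Z$, so we may assume $\tau\ge1$. Let $j$ be the first index with $\tau_j\ge\tau/3$. Then $\tau_j\le\tau/2$.

By (13) and (6), $\sum_{j\le i<l}a_i\|Mw_i\|_\mu^2\le2E_j\lesssim1/\tau$. So $\|Mw_i\|\lesssim1/\tau$ for some $i$. The remaining factors commute with $M$, and their product has norm $\lesssim1$. Hence $\|M\Phi\|\lesssim1/\tau$ and $\|B\Phi\|=\|A^{-1}M\Phi\|\lesssim1/\tau$.

For $s=(x,i)$, let $y^s\in\mathcal Z$ be the $i$th unit vector minus $\tilde p(x)$ at state $x$, and zero elsewhere. Every $y\in\mathcal Z$ equals $\sum_sy_sy^s$. Put
$$y'=\tilde p_sy^s,\qquad L=\lceil2H\log n\rceil,\qquad y''=\sum_{j<L}T^jD^{-1}y'.$$
We have $|y'|\le\tilde p$. Since $T\ge0$ and $T\tilde p=\tilde p$, it follows that $|y''|\le\kappa L\tilde p$. Thus $y''=\tilde pf$ for a centred $f$ with $\|f\|\le\kappa L$. Equivalently, $y''=Bw$ with $\|w\|\lesssim1$.

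By telescoping and (1),
$$y'=Mw+DT^LD^{-1}y'=Mw+O_\Lambda(1/n).$$
As $\tau\le n$, we get $\|\Phi y'\|\lesssim1/\tau$. Together with $\|\Phi y^s\|\lesssim1$, this gives $\|\Phi y^s\|\lesssim1/(1+\tau\tilde p_s)$, which proves the bound on $\Phi y$.

For $B\Phi y$, write $\Phi=\Phi''\Phi'$, where the steps in each factor sum to at least $\tau/3$. Apply the bound just proved to $\Phi'y$, and use $\|B\Phi''\|\lesssim1/\tau$. The last claim follows from $\tilde p_s/(1+\tau\tilde p_s)\le1/(1+\tau)$. ∎

## D. Proofs of results from Section 5

### D.1. Proof of Proposition 5.1

Let $L=\lceil2H\log n\rceil$, $\ell=2+\log(nm)$ and $\epsilon=1/(16\ell L^2)$, and take $\mu_0$ uniform. With $p^\circ$ uniform at each state, set
$$q=\frac1n\sum_{j\ge0}\Big(1-\frac1n\Big)^jT^jp^\circ .$$
Then $q\ge1/(nm)$ and $(1-1/n)Tq\le q$. By (1), $\|q-\tilde p\|\lesssim1/n$, and $\|T^Lp-q\|\lesssim1/n$ for every collection of probability vectors $p$. Define $u$ by $p(u)=q$. Then $\|u\|\lesssim1$.

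Let $\mathrm{KL}_\mu$ and $\mathrm{Hel}_\mu^2$ be the $\mu$-averages over states of the KL divergence and of $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. We use three standard facts.

* $\mathrm{Hel}_\mu$ is a metric. Its square is at most $\mathrm{KL}_\mu$, and at most the averaged $\ell_1$ distance.
* Applying $T$ to both arguments multiplies $\mathrm{KL}_\mu$ or $\mathrm{Hel}_\mu^2$ by at most $1+2\epsilon$. This follows from joint convexity, data processing for $\Pi_r$, and $\mu P\le(1+2\epsilon)\mu$.
* If a likelihood ratio is at most $V$, then $\mathrm{KL}\le(2+\log V)\,\mathrm{Hel}^2$ (Yang & Barron, 1998). Hence $\mathrm{KL}_\mu(p\|q)\le\ell\,\mathrm{Hel}_\mu^2(p,q)$ for every $p$.

Taking $p=\tilde p$ in the last fact gives $G(u)\lesssim1/n$. For $p=p(w)$,
$$\begin{aligned}-\langle w-u,Ae(w)\rangle_\mu&=\sum_x\mu(x)\,\big(\log p(x)-\log q(x)\big)^\top(Tp-p)(x)\\&=\mathrm{KL}_\mu(Tp\|q)-\mathrm{KL}_\mu(p\|q)-\mathrm{KL}_\mu(Tp\|p)\\&\le2/n+2\epsilon\ell\,\mathrm{Hel}_\mu^2(p,q)-\mathrm{Hel}_\mu^2(Tp,p).\end{aligned}$$
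The last step uses $\mathrm{KL}_\mu(Tp\|q)\le\mathrm{KL}_\mu(Tp\|Tq)+2/n$.

The triangle inequality along $p,Tp,\dots,T^Lp$ gives
$$\mathrm{Hel}_\mu(p,T^Lp)\le Le^{\epsilon L}\,\mathrm{Hel}_\mu(p,Tp)\le2L\,\mathrm{Hel}_\mu(p,Tp).$$
So $\mathrm{Hel}_\mu^2(p,q)\le8L^2\,\mathrm{Hel}_\mu^2(p,Tp)+O_\Lambda(1/n)$. Since $16\epsilon\ell L^2=1$, the Hellinger terms cancel and the claim follows. ∎

### D.2. Proof of Proposition 5.2

Take $\mu$ and $u$ from Proposition 5.1, and write $y_k=e(v_k)$ and $G_k=G(v_k)$. Smoothness of $G$ and (4) give
$$G_{k+1}\le G_k-\alpha_k\Big(\frac1{4\kappa H}-O_\Lambda(\eta+\alpha_k)\Big)\|y_k\|_\mu^2\le G_k-\frac{\alpha_k\|y_k\|_\mu^2}{8\kappa H}. \tag{14}$$

**The iterates stay bounded.** Put $\Theta=\|v_0-u\|_\mu+1\lesssim1$. Suppose that $\|v_j-u\|_\mu\le\Theta$ for $j<k$. By convexity, $G_j-G(u)\le\Theta\|y_j\|_\mu$ for these $j$. Insert this into (14) and apply (11) to $(G_j-G(u))_+$. Since $G_0\lesssim1$ and $G(u)\lesssim1/n$,
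$$G_j\lesssim1/(1+t_j)\qquad(j\le k). \tag{15}$$

Summation by parts in (14), followed by (10), gives
$$\sum_{j<k}\alpha_j(1+t_j)\|y_j\|^2\lesssim G_0+\sum_{j<k}\alpha_jG_{j+1}\lesssim1 .$$
By Cauchy–Schwarz and (10), $\sum_{j<k}\alpha_j\|y_j\|\lesssim1$. Proposition 5.1 now gives
$$\|v_k-u\|_\mu^2-\|v_0-u\|_\mu^2\lesssim\sum_{j<k}\alpha_j\big(n^{-1}+\eta\|y_j\|+\alpha_j\|y_j\|^2\big)\lesssim\eta+\max_j\alpha_j .$$
For small enough parameters the left side is at most $1$, so $\|v_k-u\|_\mu\le\Theta$. By induction, (15) holds for all $j\le l$.

**The error is small at every time.** The derivative of $p$ at $v_k$ is $B+O_\Lambda(\|y_k\|)$. Expanding $y_{k+1}$ and multiplying by $A$,
$$Ay_{k+1}=(I-\alpha_kM)Ay_k-\alpha_kMAg_k+O_\Lambda(\alpha_k\|y_k\|^2),$$
with the remainder in $\mathcal Z$. Unroll this from time $j$, and use $\|M\Phi_{ik}\|\lesssim1/(1+\tau_{ik})$, (10) and (14):
$$\max_{j\le k\le l}\|y_k\|\lesssim\|y_j\|+\eta\max_{j\le k\le l}\|y_k\|+G_j .$$
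Absorbing the middle term gives $\|y_k\|\lesssim\|y_j\|+G_j$ whenever $j\le k\le l$.

The claim is trivial if $t_k\le1$. Otherwise let $j_0$ be the first index with $t_{j_0}\ge t_k/3$, so that $t_{j_0}\le t_k/2$. By (14) and (15), $\sum_{j_0\le j<k}\alpha_j\|y_j\|^2\lesssim1/t_k$. So some $j\in[j_0,k)$ has $\|y_j\|\lesssim1/t_k$. It also has $G_j\lesssim1/t_k$, which finishes the proof. ∎

### D.3. Proof of Theorem 5.3

**Step 1: a common form for both sampling models.** Let $\bar w_k\in\mathcal Z$ represent $\phi_k$. Let $\Omega_k$ multiply state $x$ by $\omega_k(x)$. Put $(\hat T_kp)(x)=\Pi_{R_k^x}p(X_k^x)$ and $\delta_k=(T-I)p_k$. Then (2) reads
$$\bar w_{k+1}=\bar w_k+\alpha_k\Omega_k\big(\delta_k+(\hat T_k-T)p_k\big).$$

Let $U_k=\sum_{j\ge k}(\mathbb E_k\Omega_j-D)$, which vanishes for synchronous updates. It multiplies each state by a scalar. By mixing, $\|U_k\|\lesssim1$, and by definition $\Omega_k-D=U_k-\mathbb E_kU_{k+1}$. Substitution shows that $w_k=\bar w_k+\alpha_kU_k\delta_k$ satisfies
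$$w_{k+1}=w_k+\alpha_k\big(-Ae(w_k)+\xi_k+\rho_k\big), \tag{16}$$
where $\xi_k,\rho_k\in\mathcal Z$ are given by
$$\xi_k=\Omega_k(\hat T_k-T)p_k+(U_{k+1}-\mathbb E_kU_{k+1})\delta_k,$$
$$\rho_k=A\big(p(w_k)-p_k\big)+U_{k+1}\Big(\frac{\alpha_{k+1}}{\alpha_k}\delta_{k+1}-\delta_k\Big).$$

We have $\mathbb E_k\xi_k=0$ and $\|\xi_k\|\lesssim1$. Lemma A.1 gives $|p_k-p(w_k)|+|p_{k+1}-p_k|\lesssim\alpha_kp(w_k)$. The entries of $\hat T_kp_k$ lie in $[0,1]$, so their variances are at most their means. With (8), these facts give the entrywise bounds
$$\mathbb E_k\xi_k^2\lesssim(I+T)p(w_k),\qquad|\rho_k|\lesssim(\alpha_k+1/n)\,(I+T)p(w_k). \tag{17}$$

**Step 2: splitting the iterate.** Define $\zeta_0=0$, $r_k=r(\zeta_k)$ and
$$\zeta_{k+1}=(I-\alpha_kM)\zeta_k+\alpha_k(\xi_k+\rho_k-Ar_k).$$
Unrolling,
$$\zeta_k=\sum_{j<k}\alpha_j\Phi_{jk}(\xi_j+\rho_j-Ar_j). \tag{18}$$
Put $v_k=w_k-\zeta_k$ and $g_k=g(p(v_k),\zeta_k)$. By the definitions of $g$ and $r$,
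$$e(w_k)=e(v_k)+g_k+B\zeta_k+r_k. \tag{19}$$
Subtracting the recursion for $\zeta_k$ from (16) therefore gives the exact identity
$$v_{k+1}=v_k-\alpha_kA\big(e(v_k)+g_k\big).$$

**Step 3: a stopping argument.** Let $k^\star$ be the first $k$ with $\|\zeta_k\|>\alpha_0^{1/3}$. Before that time, Lemma A.1 lets us apply Proposition 5.2 pathwise with $\eta\lesssim\alpha_0^{1/3}$. So for $j\le n$ with $j<k^\star$,
$$\|e(v_j)\|\lesssim\frac1{1+t_j},\qquad(I+T)p(w_j)\lesssim\tilde p+\frac1{1+t_j}. \tag{20}$$
The second bound uses $p(w_j)\lesssim p(v_j)$ and $T\tilde p=\tilde p$.

Fix $k\le n$. For $j<\min(k,k^\star)$, (7), (17) and (20) give
$$\mathbb E_j\|\Phi_{jk}\xi_j\|^2\lesssim\sum_s\frac{\tilde p_s+(1+t_j)^{-1}}{(1+\tau_{jk}\tilde p_s)^2}\lesssim\frac1{1+\tau_{jk}}+\frac1{1+t_j}.$$
By (10), the martingale sum $\sum_{j<k}\alpha_j\Phi_{jk}\xi_j\mathbf 1\{j<k^\star\}$ has predictable variation $\lesssim\alpha_0$. Its increments are $O_\Lambda(\alpha_0)$. By (9), with probability at least $1-n^{-4}$, these sums are $O_\Lambda(\sqrt{\alpha_0})$ for all $k\le n$.

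For the same $j$, we have $|\rho_j|\lesssim\alpha_0\big(\tilde p+(1+t_j)^{-1}\big)$ and $|Ar_j|\le(I+T)|r_j|\lesssim\alpha_0^{2/3}\tilde p$. By Proposition 4.3 and (10), these terms contribute $O_\Lambda(\alpha_0^{2/3})$ to (18). Hence
$$\|\zeta_k\|\lesssim\sqrt{\alpha_0}\qquad\text{for }k\le\min(k^\star,n). \tag{21}$$

For small enough $\alpha_0$, this bound is below $\alpha_0^{1/3}$, so $k^\star>n$. Equations (19)–(21) and Lemma A.1 give the stated bound for $e(w_k)$. It transfers to $p_k$ because $|p_k-p(w_k)|\lesssim\alpha_kp(w_k)$. ∎

### D.4. Proof of Theorem 5.4

Take $n$ so large that the constants depending on the environment, $a$, $\beta$ and $\phi_0$ are at most $\log n$. Identity (16) holds for any step sizes. Here $\|\rho_k\|\lesssim\alpha_k$, since the softmax is Lipschitz and $1-\alpha_{k+1}/\alpha_k\le1/(k+1)$. With $\mu$ and $u$ from Proposition 5.1,
$$\|w_{k+1}-u\|_\mu^2\le\|w_k-u\|_\mu^2+2\alpha_k\langle w_k-u,\xi_k\rangle_\mu+O_\Lambda\big(\alpha_k/n+\alpha_k^2(1+\|w_k-u\|_\mu)\big).$$

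Let $\Theta\ge1$, and stop at time $n$ or when $\|w_k-u\|_\mu$ first exceeds $\Theta$. Use $\sum_k\alpha_k^2<\infty$ and (9). With probability at least $1-n^{-5}$, we get $\|w_k-u\|_\mu^2\le\Lambda^{c_1}\Theta$ up to and including the stopping time, where $c_1$ does not depend on $\Theta$. The choice $\Theta=2\Lambda^{c_1}$ rules out an exit.

On this event $\|\phi_n\|\le(\log n)^c$, after subtracting a constant at each state. Condition on the history, and apply Theorem 5.3 to the next $n$ updates. Its parameter $\Lambda$ is polylogarithmic in $n$, so its hypotheses hold for large $n$.

At times $k=2n-1$ and $k=2n$, the sum $t_k-t_n$ is of order $n^{1-\beta}$. The asserted bound therefore holds at both times with probability at least $1-2n^{-2}$. The Borel–Cantelli lemma gives the almost-sure statement. The root-mean-square statement follows because $|p_k-\tilde p|\le1$. ∎

## E. Proofs of results from Section 6

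### E.1. Proof of Theorem 6.1

For large $c$, the condition $n\ge N^c$ makes $n$ exceed any prescribed absolute power of $\Lambda$. The schedule satisfies (8), with $\alpha_0=n^{-2/5}$. Summing (8) gives $t_n\ge n^{3/5}/(2\log n)$. We work on the event from Appendix D.3, on which (20) and (21) hold up to time $n$.

**Step 1: the error follows the current step size.** Let $\lambda_k=\sqrt{\alpha_k+1/n}$. Summing (8) from $j$ to $k$ gives
$$\lambda_j^2\lesssim\lambda_k^2(1+\tau_{jk})\qquad(j<k). \tag{22}$$
Put $Q=\max_{k\le n}\|B\zeta_k\|/\lambda_k$. We apply $B$ to (18) and bound its three parts using Proposition 4.3.

*The noise.* By (22) and (10), $\sum_{j<k}\alpha_j^2(1+\tau_{jk})^{-2}\lesssim\lambda_k^2$. So (9) gives $\|\sum_{j<k}\alpha_jB\Phi_{jk}\xi_j\|\lesssim\lambda_k$ for all $k\le n$.

*The terms $\rho_j$.* By (17), (20) and (22),
$$\|B\Phi_{jk}\rho_j\|\lesssim\lambda_k^2\Big(\frac1{1+\tau_{jk}}+\frac1{1+t_j}\Big).$$
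Their total contribution is $O_\Lambda(\lambda_k^2)$.

*The terms $r_j$.* Lemma A.1 and (21) give two bounds:
$$\|r_j\|\lesssim n^{-1/5}Q\lambda_j,\qquad|Ar_j|\lesssim n^{-2/5}\tilde p .$$
When $\tau_{jk}\le n^{1/5}$, use the first, together with $\lambda_j\lesssim n^{1/10}\lambda_k$ from (22). Otherwise use the second, together with $n^{-3/5}\le n^{-1/10}\lambda_k$. In both cases
$$\|B\Phi_{jk}Ar_j\|\lesssim\frac{n^{-1/10}(1+Q)\lambda_k}{1+\tau_{jk}} .$$
Their total contribution is $O_\Lambda\big(n^{-1/10}(1+Q)\lambda_k\big)$.

Together these give $Q\lesssim1+n^{-1/10}Q$, and hence $Q\lesssim1$. By (19),
$$\|p_k-\tilde p\|\lesssim\lambda_k+\frac1{1+t_k}. \tag{23}$$

**Step 2: linearisation.** We have $\lambda_n^2\le2/n$. So the terms $\rho_j$ and $r_j$ contribute $O_\Lambda(n^{-3/5})$ to $B\zeta_n$. The quantities $e(v_n)$, $g_n$, $r_n$ and $p_n-p(w_n)$ are also $O_\Lambda(n^{-3/5})$.

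Let $\xi_j^*=\Omega_j(\hat T_j-T)\tilde p$ be the noise at the fixed point. Then $\xi_j-\xi_j^*$ is a martingale difference of norm $\lesssim\|p_j-\tilde p\|$. By (7) and (22),
$$\|\alpha_jB\Phi_{jn}\|\lesssim1/n. \tag{24}$$

The steps decrease, so $t_j\ge jt_n/n$, and (23) gives $\sum_{j<n}\|p_j-\tilde p\|^2\lesssim n^{3/5}$. On our event, $\sum_j\alpha_jB\Phi_{jn}(\xi_j-\xi_j^*)$ therefore has predictable variation $\lesssim n^{-7/5}$. By (9) this sum is $O_\Lambda(n^{-7/10})$. We conclude that
$$p_n-\tilde p=\sum_{j<n}\alpha_jB\Phi_{jn}\xi_j^*+O_\Lambda(n^{-3/5}). \tag{25}$$

**Step 3: the variance of the linear term.** No powers of $\Lambda$ are hidden in this step. Fix $x$. Let $\mu_0$ be the equal mixture of the point mass at $x$ and the uniform law, and take $\epsilon=1/(64\kappa H\log n)$. For $y\in\mathcal Z$, define
$$\mathcal V(y)=\sum_{j<n}\alpha_j^2\,\big\|C(B\Phi_{jn}y)(x)\big\|_2^2 .$$

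Suppose $\|y\|_\mu=1$. Apply Proposition 4.2 from $y$ with the reversed steps $a_i=\alpha_{n-1-i}$. The factors commute, so the $i$th iterate is $\Phi_{n-1-i,n}\,y$. By (4), (6) and summation by parts,
$$\mathcal V(y)\le\frac4\epsilon\sum_{i<n}a_i(E_i-E_{i+1})\le\frac4\epsilon\Big(a_0E_0+\sum_{1\le i<n}(a_i-a_{i-1})E_i\Big).$$
Here $a_0E_0\le\alpha_{n-1}m^2\le1/n$, and $a_i-a_{i-1}\le a_i(\log n)/n$ by (8). The last inequality of (6) now gives, for every $y\in\mathcal Z$,
$$\mathcal V(y)\le c\,\kappa^2H^2\,\frac{\log^3n}{n}\,\|y\|_\mu^2. \tag{26}$$

Let $\xi^*$ have the law of $\xi_j^*$, with $X_j\sim d^\pi$ in the trajectory model. For a transition from $x'$, put $\sigma^2(x')=\mathbb E\|C(\Pi_R\tilde p(X')-\tilde p(x'))\|_2^2$. In both models,
$$\mathbb E\|\xi^*\|_\mu^2=\sum_{x'}\mu(x')\,\omega(x')\,\sigma^2(x').$$

For a probability vector $p$ and independent $Z,Z'\sim p$, let
$$\Gamma(p)=\sum_i(Cp)_i\big(1-(Cp)_i\big)=\frac{\mathbb E|Z-Z'|}{2(z_2-z_1)}\le\frac{m-1}4 .$$
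There is no clipping, so rounding is unbiased, and Jensen's inequality gives $\Gamma(\Pi_rp)\ge\gamma\Gamma(p)$. Since $T\tilde p=\tilde p$,
$$\sigma^2(x')=\Gamma(\tilde p(x'))-\mathbb E\,\Gamma(\Pi_R\tilde p(X'))\le\Gamma(\tilde p(x'))-\gamma\,\mathbb E\,\Gamma(\tilde p(X')).$$
The vector $\mu-\gamma\mu P$ is nonnegative and has mass $1/H$. Hence $\sum_{x'}\mu(x')\sigma^2(x')\le(m-1)/(4H)$. With (26), this gives
$$\mathbb E\,\mathcal V(\xi^*)\le c\,\chi\,(m-1)H\,\frac{\log^3n}{n}. \tag{27}$$

**Step 4: concentration.** Consider the martingale differences $Y_j=\alpha_jC(B\Phi_{jn}\xi_j^*)(x)$. They are $O_\Lambda(1/n)$ by (24). For synchronous updates, their predictable variation equals $\mathbb E\mathcal V(\xi^*)$.

Along a trajectory, the predictable variation is $\sum_jF_j(X_j)$ for deterministic functions $0\le F_j\lesssim n^{-2}$, whose stationary means sum to $\mathbb E\mathcal V(\xi^*)$. By mixing, the expectation of this sum is $\mathbb E\mathcal V(\xi^*)+O_\Lambda(n^{-2})$, and its Doob martingale has increments $O_\Lambda(n^{-2})$. By (9), the variation is at most $\mathbb E\mathcal V(\xi^*)+O_\Lambda(n^{-3/2})$.

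Apply (9) to $(Y_j)$, and use (25) and (27):
$$\|C(p_n-\tilde p)(x)\|_2^2\le c\,\chi\,(m-1)H\,\frac{\log^4n}{n}+O_\Lambda(n^{-6/5}).$$
The burn-in makes the last term at most $1/n$. Multiplying by $z_2-z_1$ gives the stated bound at $x$. Since $|\mathcal X|\le n$, covering all states uses (9) at most $5n$ times in total. The failure probability is thus at most $5n^{-4}\le n^{-2}$. ∎

### E.2. Proof of Corollary 6.2

The difference of two means is at most $W_1$. For laws on $[0,H]$, Cauchy–Schwarz gives $W_1\le\sqrt H\,\ell_2$. Now use $z^\top\tilde p=V^\pi$ and Theorem 6.1. ∎

**The matching lower bound.** Let $\gamma\ge1/2$, $d\in(0,1]$ and $n\ge H/d$. Take states $0$ and $1$, with rewards $0$ and $1$. The chain moves from $1$ to $0$ with probability $\theta$, and from $0$ to $1$ with probability $\theta'=d/(2H)$. Then
$$V^\pi(1)=H\,\frac{1-\gamma+\gamma\theta'}{1-\gamma+\gamma(\theta+\theta')}.$$

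Compare $\theta=1/(2H)$ with $\theta=1/(2H)+\delta$, where $\delta=\frac14(ndH)^{-1/2}$. Both chains have $d_{\min}\in[d/3,d]$, and their values differ by at least $H^2\delta/18$.

Each transition from state $1$ contributes at most $4H\delta^2$ to the KL divergence between the observations. A trajectory started at $0$ contains at most $nd$ such transitions in expectation, so the divergence is at most $1/4$. Le Cam's two-point method shows that every estimator has error of order $\sqrt{H^3/(nd)}$, with constant probability, on one of the two chains. For synchronous sampling, take $d=1$.

## F. Related work

The closest work is Kastner et al. (2025). The algorithm, the weighted KL Lyapunov function, and the idea of dividing its weights by the update frequencies are theirs. We know of no published finite-sample bound for the last iterate of PKL-CTD.

Cramér-CTD was shown to converge by Rowland et al. (2018). Peng et al. (2024) and Kaya & Hashemi (2026) obtain minimax rates for it, and Rowland et al. (2024) do so for a model-based estimator. Those results need no burn-in that grows with $m$, but they do not cover softmax parametrisations. Cheng et al. (2026) give last-iterate bounds for quantile TD learning.

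Ge et al. (2019) showed that geometric decay makes the last iterate nearly optimal for least squares while polynomial decay does not. Our schedule follows that idea. Jain et al. (2019) and Kornowski & Shamir (2026) study the gap between known and unknown horizons in convex optimisation, and the block argument in Proposition 3.1 resembles one in the former paper. The $1/t$ decay of a logistic loss whose minimiser is at infinity is familiar from Soudry et al. (2018).

Several tools in the proofs are standard:

* The correction $U_k$ is the Poisson-equation method (Benveniste et al., 1990).
* Inequality (5) adapts the stationarity argument of Tsitsiklis & Van Roy (1997) to state–atom pairs.
* Lemma A.1 is a form of the self-concordance of logistic losses (Bach, 2010).
* Subtracting a noise-driven process to leave a pathwise equation is common in stochastic PDE (Da Prato & Debussche, 2003).
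* The bound on $\sum\mu\sigma^2$ is a total-variance argument, following Azar et al. (2013) and its distributional versions in Rowland et al. (2024) and Kaya & Hashemi (2026).
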